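# Convergence in Constrained Network Slicing Games: An exact load threshold for in-order GREET updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** GREET is a network slicing scheme in which each slice bids enough to meet its users' minimum rates and spreads the rest of its share according to their priorities. Zheng, de Veciana and Banchs proved that, with well dimensioned shares, its updates converge if each of the $V$ slices requires less than a fraction $1/(2V-1)$ of each base station. We replace this condition by an exact one. Let $f^v_b<1$ be the requirement of slice $v$ at base station $b$, and let $\Lambda=\max_{b,c}\sum_v\max\{f^v_b,f^v_c\}$. With well dimensioned shares and $\Lambda<1$, the updates converge to a unique fixed point, geometrically in the number of rounds. This holds for simultaneous updates, Round Robin updates, and asynchronous updates whose information arrives in order. Conversely, every feasible requirement matrix with $\Lambda\ge1$ admits priorities and shares that give several fixed points, after adding at most one elastic slice. When information may arrive out of order, it suffices that each requirement is below $1/V$, or that the total requirement at each base station is below $1/2$, and both constants are optimal. Finally, damped updates converge when $\Lambda\le1$, whereas approximating a fixed point is PPAD-hard when $\Lambda$ may exceed $1$ by any fixed amount.

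## I. Introduction

Network slicing lets several tenants run their own services over one mobile infrastructure. The tenants need rate guarantees for some users, and they also need to move resources as their loads change. The GREET framework of Zheng, de Veciana and Banchs [1] meets both needs through bidding. Since each slice reacts to the bids of the others, a basic question is when these reactions settle.

Two lines of work bear on this question.

*Slicing games without reserved shares.* Caballero et al. [3] prove convergence of best responses for a range of fairness parameters, and treat minimum rates through admission control in [4]. Datar et al. [5] give convergent bidding rules for a Fisher market model. Ghosh [6] studies continuous best responses in budget-constrained games, including that of [3]. These results concern other update rules.

*Slicing games with reserved shares.* The closest result is [1, Theorems 3 and 4]. If shares are well dimensioned and the largest requirement $f_{\max}$ of a slice at a base station satisfies

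$$f_{\max}<\frac1{2V-1},\tag{1}$$

then GREET converges to a unique fixed point, even asynchronously. For simultaneous and Round Robin updates, the contraction factor is $\xi=2(V-1)f_{\max}/(1-f_{\max})$. We know of no weaker published condition. Our comparisons are with the arXiv text of [1]; we have not had access to the full text of the journal version [2].

Condition (1) becomes stricter with every new slice, even one that has no requirements. Moreover, the simulations in [1] converge outside its range. It is thus natural to ask which requirements a provider can admit without restricting the slices' priorities.

*Key contributions*: Assuming well dimensioned shares and $f_{\max}<1$, we obtain the following.

- We show that $\Lambda<1$ gives convergence to a unique fixed point under every in-order schedule, with a factor per round of at most $\min\{\Lambda,\xi/2\}$ (Section III-A).
- We show that no weaker condition on the requirement matrix works for all priorities, shares and populations of elastic slices (Section III-B).
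- For schedules that may be out of order, we give a sufficient condition within a factor $4/3$ of the necessary one. It replaces $1/(2V-1)$ in (1) by the optimal constant $1/V$ (Section III-C).
- We show that $\Lambda=1$ is also a computational threshold. Damped updates approximate a fixed point up to it, and the problem is PPAD-hard just beyond it (Section IV).

Convergence under unbounded delays is usually derived from contraction in a maximum norm [7], [8]. Our main proof instead uses a sum of transport norms and bounds the total length of the trajectory. Testing contraction on pairs of locations goes back to Dobrushin [9] and path coupling [10]. The length bound is similar in spirit to the residual accounting of push algorithms [11].

## II. Resource Allocation Model

### A. System model

We use the model of [1]. There is a set $\mathcal V$ of $V\ge2$ slices and a set $\mathcal B$ of $B$ base stations. Each user $u$ belongs to one slice and is served by one base station. It needs a fraction $\underline f_u\ge0$ of that base station and has a priority $\phi_u\ge0$. The priorities within a slice sum to one, unless the slice is *inelastic*, in which case they are all zero. A slice with no requirements is *elastic*.

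Let $f^v_b$ and $\phi^v_b$ be the sums of $\underline f_u$ and $\phi_u$ over the users of slice $v$ at base station $b$. (Our $f^v_b$ is $\underline f^v_b$ in [1].) We write

$$f_{\max}=\max_{v,b}f^v_b,\qquad F_b=\sum_vf^v_b,\qquad F_{\max}=\max_bF_b .$$

Slice $v$ has guaranteed shares $s^v_b$ and an overall share $s^v\ge\sum_bs^v_b$, where $\sum_vs^v_b\le1$ for every $b$.

**Assumption 1** (*Well dimensioned shares*). For all $v$ and $b$, we have $f^v_b\le s^v_b$ and $f^v_b<1$.

The first inequality is Assumption 1 of [1]. The second excludes a division by zero in the update rule.

### B. GREET share allocation

Slice $v$ gives its users nonnegative weights $w_u$ with total at most $s^v$. Its bid $l^v_b$ is the sum of these weights at $b$. Suppose it observes that the other slices bid $y_b$ in total at each $b$. Under Assumption 1, Algorithm 1 of [1] gives a user $u$ at $b$ the minimum weight $\underline f_u\min\{1,y_b/(1-f^v_b)\}$, plus a fraction $\phi_u$ of the share left after all minimum weights are paid. The new bids are therefore

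$$G^v_b(\mathbf y)=m^v_b(y_b)+\phi^v_b\,r^v(\mathbf y),\tag{2}$$

where

$$m^v_b(y)=f^v_b\min\Big\{1,\frac{y}{1-f^v_b}\Big\},\qquad r^v(\mathbf y)=s^v-\sum_bm^v_b(y_b)\ge0 .$$

For $x,y\ge0$, we have

$$x=m^v_b(y)\iff x=f^v_b\min\{1,x+y\}.\tag{3}$$

Indeed, $m^v_b(y)$ solves the equation on the right, and the solution is unique because $f^v_b<1$.

Let $\mathbf l^{-v}=\sum_{v'\ne v}\mathbf l^{v'}$, and define $T$ by $T^v(\mathbf l)=G^v(\mathbf l^{-v})$. The new weights are Lipschitz functions of $\mathbf y$. Hence fixed points in weights correspond one-to-one to fixed points of $T$, and convergence of the bids implies convergence of the weights. We work with bids throughout.

### C. Update schedules

Slice $v$ updates at a set of steps $\mathcal N^v$. For $n\in\mathcal N^v$, it uses the bids of slice $v'$ from a step $\tau^v_{v'}(n)\le n$:

$$\mathbf l^v(n+1)=G^v\Big(\sum_{v'\ne v}\mathbf l^{v'}(\tau^v_{v'}(n))\Big).$$

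At other steps its bids do not change. The initial bids come from any feasible weights.

**Definition 1** (*Schedules*). A schedule is *admissible* if every $\mathcal N^v$ is infinite and every $\tau^v_{v'}(n)$ tends to infinity. An admissible schedule is *in-order* if every $\tau^v_{v'}$ is nondecreasing.

Admissibility is Assumption 2 of [1]. A schedule is in-order when no slice returns to information older than what it has already used. The delays may still be unbounded.

We measure time in *rounds*. Set $n_0=0$. Let $n_{k+1}$ be the least integer such that each slice has an update in $[n_k,n_{k+1})$ from which onward it uses only bids from steps $n_k$ or later. Admissibility makes every $n_k$ finite. Simultaneous and Round Robin updates are in-order, and their rounds are single steps and single sweeps, respectively.

## III. Convergence Analysis

### A. The pairwise load

When one slice moves part of its bid from $c$ to $b$, another slice reacts at both base stations. The two reactions have opposite effects on its leftover share and partly cancel. As a result, its total reaction depends on the larger of its two requirements rather than on their sum.

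**Definition 2** (*Pairwise load*). For $b,c\in\mathcal B$, possibly equal, let $g^v_{bc}=\max\{f^v_b,f^v_c\}$. Define

$$\Lambda=\max_{b,c}\sum_vg^v_{bc},\qquad \lambda=\max_{v',b,c}\frac{\sum_{v\ne v'}g^v_{bc}}{1-g^{v'}_{bc}} .$$

We always have $\lambda\le\xi/2$. If $\Lambda\le1$, then also $\lambda\le\Lambda$, since $(\Lambda-g)/(1-g)\le\Lambda$ for $0\le g<1$.

To account for unspent share, we add a dummy base station $0$ and write $\mathcal B_0=\mathcal B\cup\{0\}$. We set $f^v_0=0$ and $\phi^v_0=1-\sum_{b\in\mathcal B}\phi^v_b$, and extend $g^v_{bc}$ accordingly. Let $\mathbf e_b$ be the unit vectors of $\mathbb R^{\mathcal B}$, and let $\mathbf e_0=\mathbf 0$.

A *representation* of $\mathbf x\in\mathbb R^{\mathcal B}$ is a family $\psi_{bc}\ge0$, indexed by $b,c\in\mathcal B_0$, with $\mathbf x=\sum\psi_{bc}(\mathbf e_b-\mathbf e_c)$. Minimizing over representations, define

$$\|\mathbf x\|_v=\min_\psi\sum_{b,c}\psi_{bc}(1-g^v_{bc}),\qquad |\mathbf x|_v=\min_\psi\sum_{b,c}\psi_{bc}\,g^v_{bc}.$$

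Both are seminorms. For a full bid profile, put $\|\mathbf l\|=\sum_v\|\mathbf l^v\|_v$. This is a norm, and

$$\tfrac12(1-f_{\max})\|\mathbf l\|_1\le\|\mathbf l\|\le\|\mathbf l\|_1 .\tag{4}$$

The upper bound uses only the pairs $(b,0)$ and $(0,b)$. The lower bound follows from $\|\mathbf e_b-\mathbf e_c\|_1\le2$.

**Lemma 1.** *Under Assumption 1, for all slices $v,v'$, all $\mathbf y,\mathbf y'\ge0$ and all $\mathbf x$,*

$$\|G^v(\mathbf y)-G^v(\mathbf y')\|_v\le|\mathbf y-\mathbf y'|_v,\tag{5}$$

$$\sum_{v''\ne v'}|\mathbf x|_{v''}\le\lambda\|\mathbf x\|_{v'} .\tag{6}$$

*Consequently, $T$ is $\lambda$-Lipschitz in the norm $\|\cdot\|$.*

The lemma handles simultaneous updates directly. Our main result shows that the same factor applies per round to every in-order schedule.

**Theorem 1.** *Suppose that Assumption 1 holds and $\Lambda<1$. Then $T$ has a unique fixed point $\mathbf l^*$. Under every in-order schedule and from every initial allocation,*

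$$\|\mathbf l(n)-\mathbf l^*\|_1\le\frac{4\,\lambda^k}{(1-\lambda)(1-f_{\max})}\,\|\mathbf l(0)-\mathbf l^*\|_1\qquad\text{for all }n\ge n_k,$$

*where $\lambda\le\min\{\Lambda,\xi/2\}$.*

The factor $\lambda$ can be attained. Take one base station and $V$ inelastic slices, each with requirement $f<1/V$ and initial bid $f$. Each simultaneous update multiplies all bids by exactly $\lambda=(V-1)f/(1-f)$.

### B. Necessity of the condition

The next result shows that the condition is tight at every requirement matrix.

**Theorem 2.**

1. *Let $(f^v_b)$ be any nonnegative matrix with $f_{\max}<1$, $F_{\max}\le1$ and $\Lambda\ge1$. There is a network satisfying Assumption 1, made of slices with these requirements and at most one additional elastic slice, in which $T$ has at least two fixed points.*
2. *There is a network satisfying Assumption 1, with $\Lambda=1$ and $F_{\max}=1/2$, that has a unique fixed point and an initial allocation from which no admissible schedule converges.*

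Elastic slices do not affect $\Lambda$. Theorems 1 and 2 thus give an exact admission rule. A requirement matrix guarantees in-order convergence to a unique fixed point, for all priorities, well dimensioned shares and elastic slices, **if and only if $\Lambda<1$**. A particular network with $\Lambda\ge1$ may still converge.

### C. Out-of-order updates

The proof of Theorem 1 uses the fact that each change of bids reaches each slice only once. This fails if a slice can return to older information. For such schedules we use

$$\Gamma=\min_{\boldsymbol\theta\in[0,1]^{\mathcal V}}\ \max_{b\in\mathcal B}\ \sum_v\big(f^v_b+|f^v_b-\theta^v|\big),$$

which can be computed by linear programming.

**Theorem 3.** *Under Assumption 1,*

$$\Lambda\le\Gamma\le\min\Big\{\tfrac43\Lambda,\ 2F_{\max},\ \sum_v\max_bf^v_b\Big\}.\tag{7}$$

*If $\Gamma<1$, then under every admissible schedule and from every initial allocation, the bids converge to the unique fixed point. Moreover, $\|\mathbf l(n)-\mathbf l^*\|_1\le2B\,\Gamma^{k-1}$ for all $k\ge1$ and $n\ge n_k$.*

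**Corollary 1.** *Under Assumption 1, each of the conditions*

$$f_{\max}<\frac1V,\qquad\qquad F_{\max}<\frac12$$

*guarantees convergence to a unique fixed point under every admissible schedule. Neither inequality can be made non-strict.*

Sufficiency follows from (7). For sharpness, apply Theorem 2(1) to a single base station with all requirements equal to $1/V$; its proof adds no slice in this case. Theorem 2(2) covers the second condition.

## IV. At and Beyond the Threshold

When the updates fail, one could try to reach a fixed point by another algorithm. Call a nonnegative profile $\mathbf l$ a *$\delta$-fixed point* if each slice bids only where it has users and $|l^v_b-T^v_b(\mathbf l)|\le\delta$ for all $v$ and $b$.

**Theorem 4.** *Consider networks satisfying Assumption 1.*

1. *If $\Lambda\le1$, the damped updates $\mathbf l(n+1)=\frac12(\mathbf l(n)+T(\mathbf l(n)))$, started at $\mathbf l(0)=T(\mathbf 0)$, converge to a fixed point. For $n\ge1$,*
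$$\|T(\mathbf l(n))-\mathbf l(n)\|_1\le\frac{8B}{(1-f_{\max})\sqrt{\pi n}} .$$
2. *For every fixed rational $\epsilon\in(0,1/3]$, finding a $10^{-5}\epsilon$-fixed point is PPAD-hard for networks with $\Lambda=1+\epsilon$. This holds even if $f_{\max}=F_{\max}=(1+\epsilon)/2$.*

The numbers of slices and base stations are part of the input in part 2. For $f_{\max}\le2/3$, a $\delta$-fixed point is therefore reached in $O(B^2/\delta^2)$ damped rounds when $\Lambda\le1$. Under any fixed larger bound on $\Lambda$, no polynomial-time algorithm achieves arbitrary constant accuracy unless PPAD is in FP.

Part 1 combines Lemma 1 with a bound from [12]. Part 2 reduces from the threshold games of Papadimitriou and Peng [13], using their hardness as proved in [14]. Hardness for truncated linear responses already appears in [13], and relay chains are used in [15] in a study of complexity thresholds for Cournot networks. Our contribution is to realize the reduction within GREET with $\Lambda$ arbitrarily close to one.

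## V. Comparison with the Earlier Guarantee

We compare the conditions by direct calculation. Each entry of the last column is valid for every admissible schedule, by Theorem 3.

| Network | Condition (1) | This paper |
|---|---|---|
| $V$ slices, each requiring $f$ everywhere | $f<1/(2V-1)$ | $f<1/V$ |
| Two slices requiring $f$ everywhere, and two elastic slices | $f<1/7$ | $f<1/2$ |
| One slice per base station, requiring $f$ there only ($B\ge2$) | $f<1/(2B-1)$ | $f<1/2$ |
| As in the previous row, plus one slice requiring $h$ everywhere | $\max\{f,h\}<1/(2B+1)$ | $h+2f<1$ |

In the last row, take $\theta^v=h$ for the network-wide slice and $\theta^v=0$ for the others. In all four rows $\Gamma=\Lambda$, so the last column is also necessary in the sense of Theorem 2.

The last two rows show that the gain can grow with the network. With the 57 sectors used in [1], the last row allows $h=0.6$ and $f=0.15$, whereas (1) limits both to less than $1/115$.

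## VI. Conclusions

With well dimensioned shares, the pairwise load determines which requirement matrices guarantee convergence of in-order GREET updates to a unique fixed point. The same threshold separates approximation by damped updates from PPAD-hardness. A provider can test it without knowing any slice's priorities.

One case remains open. We do not determine whether out-of-order updates converge when $\Lambda<1\le\Gamma$, which by (7) requires $\Lambda\ge3/4$. Slices can avoid this case by discarding messages older than those they have already used.

## Appendix: Proofs of the Theorems

### Proof of Lemma 1

Fix $v$ and drop it from the superscripts. The function $m_b$ is nondecreasing with slope at most $f_b/(1-f_b)$. Hence

$$m_b(y_b)-m_b(y'_b)=d_b(y_b-y'_b)\quad\text{for some }d_b\in\Big[0,\frac{f_b}{1-f_b}\Big].$$

Put $d_0=0$. By (2), $G(\mathbf y)-G(\mathbf y')=M(\mathbf y-\mathbf y')$, where the linear map $M$ satisfies

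$$M\mathbf e_b=d_b\Big(\mathbf e_b-\sum_{j\in\mathcal B_0}\phi_j\mathbf e_j\Big),\qquad b\in\mathcal B_0 .$$

Take $b,c\in\mathcal B_0$, with $d_b\ge d_c$ without loss of generality. Since $\sum_{j\in\mathcal B_0}\phi_j=1$,

$$M(\mathbf e_b-\mathbf e_c)=d_c(\mathbf e_b-\mathbf e_c)+(d_b-d_c)\sum_{j\in\mathcal B_0}\phi_j(\mathbf e_b-\mathbf e_j).$$

The coefficients on the right are nonnegative and sum to $d_b$. Every pair on the right contains $b$, so its norm is at most $1-f_b$. Therefore

$$\|M(\mathbf e_b-\mathbf e_c)\|_v\le d_b(1-f_b)\le f_b\le g_{bc}.$$

Applying this to a representation that attains $|\mathbf y-\mathbf y'|_v$ proves (5).

For (6), let $\psi$ attain $\|\mathbf x\|_{v'}$. Then

$$\sum_{v\ne v'}|\mathbf x|_v\le\sum_{b,c}\psi_{bc}\sum_{v\ne v'}g^v_{bc}\le\lambda\sum_{b,c}\psi_{bc}(1-g^{v'}_{bc})=\lambda\|\mathbf x\|_{v'} .$$

The definition of $\lambda$ covers the dummy base station because $g^v_{b0}=g^v_{bb}$ and $g^v_{00}=0$.

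Finally, (5) and (6) give

$$\|T(\mathbf l)-T(\tilde{\mathbf l})\|\le\sum_v\sum_{v'\ne v}|\mathbf l^{v'}-\tilde{\mathbf l}^{v'}|_v\le\lambda\|\mathbf l-\tilde{\mathbf l}\|.\qquad\blacksquare$$

### Proof of Theorem 1

By Lemma 1, $T$ is a contraction of the nonnegative orthant, so it has a unique fixed point $\mathbf l^*$.

Let $\Delta^v(n)=\mathbf l^v(n+1)-\mathbf l^v(n)$. For a finite horizon $N$, define

$$P_k=\sum_v\sum_{n_k\le n<N}\|\Delta^v(n)\|_v .$$

Let $t<t'$ be consecutive updates of slice $v$. Since the schedule is in-order, the aggregates observed at these updates differ by

$$\sum_{v'\ne v}\ \sum_{\tau^v_{v'}(t)\le n<\tau^v_{v'}(t')}\Delta^{v'}(n).$$

By (5),

$$\|\Delta^v(t')\|_v\le\sum_{v'\ne v}\ \sum_{\tau^v_{v'}(t)\le n<\tau^v_{v'}(t')}|\Delta^{v'}(n)|_v .\tag{8}$$

For fixed $v$ and $v'$, the ranges of $n$ in (8) are disjoint for different $t'$. They lie below $N$ when $t'<N$. If $t'\ge n_{k+1}$, the definition of a round shows that the preceding update $t$ exists and satisfies $\tau^v_{v'}(t)\ge n_k$. Summing (8) and applying (6),

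$$P_{k+1}\le\sum_{v'}\sum_{n_k\le n<N}\sum_{v\ne v'}|\Delta^{v'}(n)|_v\le\lambda P_k .$$

If $t'$ is the first update of $v$, compare $\mathbf l^v(t'+1)$ with $T^v(\mathbf l(0))$. This gives (8) with lower limits $0$ and the additional term $\|T^v(\mathbf l(0))-\mathbf l^v(0)\|_v$. Summing over all updates before $N$ yields

$$P_0\le\|T(\mathbf l(0))-\mathbf l(0)\|+\lambda P_0 .$$

Since $P_0$ is finite and $T$ is $\lambda$-Lipschitz,

$$P_k\le\lambda^k\,\frac{1+\lambda}{1-\lambda}\,\|\mathbf l(0)-\mathbf l^*\| .\tag{9}$$

This bound does not depend on $N$. The trajectory therefore has finite length and converges. By admissibility and continuity, its limit is a fixed point, and so equals $\mathbf l^*$. For $n\ge n_k$, the distance from $\mathbf l(n)$ to $\mathbf l^*$ is at most the remaining length, which is bounded by (9). Applying (4) completes the proof. $\blacksquare$

### Proof of Theorem 2

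*Part 1.* Set $s^v_j=f^v_j$. Wherever $f^v_j>0$, give slice $v$ one user with that requirement and zero priority.

Suppose first that $F_b=1$ for some $b$. Make every slice inelastic, with $s^v=\sum_jf^v_j$. For $\eta\in[0,1]$, let $l^v_b=\eta f^v_b$ and let all other bids be zero. By (3), each such profile is a fixed point.

Now suppose that $F_{\max}<1$. Choose $b,c$ with $\sum_vg^v_{bc}\ge1$; necessarily $b\ne c$. Let $\mathcal A=\{v:f^v_b\ge f^v_c\}$ and $\mathcal C=\mathcal V\setminus\mathcal A$, and put

$$\alpha=\sum_{v\in\mathcal A}f^v_b,\qquad\beta=\sum_{v\in\mathcal C}f^v_c .$$

Then $\alpha+\beta\ge1$ and $\alpha,\beta<1$, so both sets are nonempty.

Give each slice in $\mathcal A$ a user at $c$ with no requirement and priority one. Give each slice in $\mathcal C$ such a user at $b$. If $B>2$, add an elastic slice with share $B-2$ and equal priorities at the other base stations. It bids $1$ at each $j\notin\{b,c\}$, so the minimum bid of slice $v$ there is $f^v_j$.

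Observe that

$$\sum_{v\in\mathcal A}(f^v_b+f^v_c)=\alpha+F_c-\beta<1+\alpha-\beta,$$

$$\sum_{v\in\mathcal C}(f^v_b+f^v_c)=\beta+F_b-\alpha<1-\alpha+\beta .$$

Hence, for $\eta\in(1/2,1)$ close enough to $1$, we can choose $\sigma^v\ge f^v_b+f^v_c$ with

$$\sum_{v\in\mathcal A}\sigma^v=\eta(1+\alpha-\beta),\qquad\sum_{v\in\mathcal C}\sigma^v=\eta(1-\alpha+\beta).$$

Set $s^v=\sigma^v+\sum_{j\ne b,c}f^v_j$. Assumption 1 then holds.

For $z\in[0,2\eta]$, consider the nonnegative profile with $l^v_j=f^v_j$ for $j\notin\{b,c\}$ and

$$\begin{aligned}l^v_b&=f^v_b\min\{1,z\},& l^v_c&=\sigma^v-l^v_b&&(v\in\mathcal A),\\ l^v_c&=f^v_c\min\{1,2\eta-z\},& l^v_b&=\sigma^v-l^v_c&&(v\in\mathcal C).\end{aligned}$$

The total bid at $b$ is

$$h(z)=\alpha\min\{1,z\}+\eta(1-\alpha+\beta)-\beta\min\{1,2\eta-z\}.$$

The total bid at $c$ is $2\eta-h(z)$. In particular, $h(z)\le2\eta$.

If $h(z)=z$, the profile is a fixed point. Indeed, for $v\in\mathcal A$, (3) gives $l^v_b=m^v_b(l^{-v}_b)$, and (2) places at $c$ all the share not spent elsewhere. The argument for $\mathcal C$ is symmetric.

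Now $h(\eta)=\eta$, while

$$h(1)=\eta+(\alpha+\beta)(1-\eta)\ge1,\qquad h(2\eta)\le2\eta .$$

By continuity, $h(z)=z$ also has a solution in $[1,2\eta]$. The two solutions give different total bids at $b$.

*Part 2.* We adapt the ring used in [1, Theorem 2]. Index three slices and three base stations by $\mathbb Z_3$. Slice $v$ has $f^v_v=s^v_v=s^v=1/2$, no other requirement, and all its priority at base station $v+1$. Thus $\Lambda=1$ and $F_{\max}=1/2$.

Write $x_v=l^v_{v+1}$ and $l^v_v=1/2-x_v$. The update is

$$x_v\leftarrow(1/2-x_{v-1})_+ .$$

Its only fixed point is $(1/4,1/4,1/4)$. A trajectory starting in $\{0,1/2\}^3$ stays in that set under any schedule. Under an admissible schedule any limit is a fixed point, so this trajectory does not converge. $\blacksquare$

### Proof of Theorem 3

Write

$$\kappa^v_b=f^v_b+|f^v_b-\theta^v|=\theta^v+2(f^v_b-\theta^v)_+ .$$

This quantity is nondecreasing in $f^v_b$ and is at least $\kappa^v_0=\theta^v$.

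*The bounds (7).* We have $2g^v_{bc}=f^v_b+f^v_c+|f^v_b-f^v_c|\le\kappa^v_b+\kappa^v_c$, so $\Lambda\le\Gamma$. The choices $\theta^v=0$ and $\theta^v=\max_bf^v_b$ give the last two upper bounds.

By the minimax theorem, there is a distribution $p$ on $\mathcal B$ such that

$$\Gamma=\sum_v\min_{\theta^v}\mathbb E_{b\sim p}\,\kappa^v_b .$$

Let $q(x)=\Pr_{b\sim p}(f^v_b>x)$, and take $\theta^v$ to be a median of $f^v_b$. Then

$$\mathbb E\,\kappa^v_b=\int_0^\infty\min\{1,2q(x)\}\,dx\le\frac43\int_0^\infty\big(1-(1-q(x))^2\big)\,dx=\frac43\,\mathbb E\,g^v_{bc},$$

where $b$ and $c$ are independent with law $p$. Summing over $v$ gives $\Gamma\le\frac43\Lambda$.

*Convergence.* Suppose $\Gamma<1$, and fix a minimizer $\boldsymbol\theta$. Since $\Lambda<1$, the fixed point exists and is unique. We use nested product sets, as in [7, Chapter 6], and show that they shrink.

In this proof, bid vectors also have the coordinate $l^v_0=s^v-\sum_{b\in\mathcal B}l^v_b$, and sums over $b$ run over $\mathcal B_0$. Formula (2) remains valid at $b=0$, with $m^v_0=0$. Define the compact sets

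$$K^v(0)=\Big\{\mathbf x\ge0:\sum_bx_b=s^v\Big\},\qquad Y^v(k)=\sum_{v'\ne v}K^{v'}(k),\qquad K^v(k+1)=G^v(Y^v(k)).$$

By induction, these sets decrease with $k$. Moreover, $K^v(k)$ contains $\mathbf l^{v,*}$ and contains $\mathbf l^v(n)$ for all $n\ge n_k$.

The *oscillation* of a function is its maximum minus its minimum. Let $\mu^v_b(k)$ and $\rho^v(k)$ be the oscillations of $m^v_b(y_b)$ and $r^v(\mathbf y)$ over $Y^v(k)$. Both are nonincreasing in $k$. By (2), coordinate $b$ has oscillation at most $\mu^v_b(k)+\phi^v_b\rho^v(k)$ over $K^v(k+1)$. Put

$$\Omega_b(k)=\sum_v\big(\mu^v_b(k)+\phi^v_b\rho^v(k)\big),\qquad\Omega(k)=\sum_b\Omega_b(k).$$

Then $\Omega(0)\le2\sum_{v,b}f^v_b\le2B$, and $\|\mathbf l(n)-\mathbf l^*\|_1\le\Omega(k-1)$ for $n\ge n_k$. It remains to prove that $\Omega(k+1)\le\Gamma\,\Omega(k)$.

Fix $v$, and abbreviate $\mu_b=\mu^v_b(k+1)$ and $\rho=\rho^v(k+1)$. For $\mathbf y\in Y^v(k+1)$, let $z_b=y_b+m^v_b(y_b)$. Let $J_b$ be the smallest interval containing all these values of $z_b$. Its length satisfies

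$$|J_b|\le\sum_{v'\ne v}\big(\mu^{v'}_b(k)+\phi^{v'}_b\rho^{v'}(k)\big)+\mu_b\le\Omega_b(k)-\phi^v_b\rho .\tag{10}$$

By (3), $m^v_b(y_b)=f^v_b\min\{1,z_b\}$. Thus, with $d_b(z)=f^v_b\,\mathbf 1\{z<1\}$, we have $\mu_b=\int_{J_b}d_b$.

Choose $\mathbf y,\mathbf y'\in Y^v(k+1)$ with $\rho=\sum_b\big(m^v_b(y_b)-m^v_b(y'_b)\big)$. The two vectors have the same coordinate sum, so also $\rho=\sum_b(z_b-z'_b)$. Therefore

$$(1-\theta^v)\rho=\sum_b\int_{z'_b}^{z_b}(d_b-\theta^v)\le\sum_b\int_{J_b}|d_b-\theta^v| .$$

Pointwise, $d_b+|d_b-\theta^v|\le\kappa^v_b$. Using (10), $\kappa^v_b\ge\theta^v$ and $\sum_b\phi^v_b=1$, we obtain

$$\sum_b\mu_b+(1-\theta^v)\rho\le\sum_b\kappa^v_b|J_b|\le\sum_b\kappa^v_b\,\Omega_b(k)-\theta^v\rho .$$

The terms $\theta^v\rho$ cancel. Summing over $v$ gives

$$\Omega(k+1)\le\sum_b\Omega_b(k)\sum_v\kappa^v_b\le\Gamma\,\Omega(k).\qquad\blacksquare$$

### Proof of Theorem 4

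*Part 1.* We use the following theorem of Cominetti, Soto and Vaisman [12]. Let $T$ be a nonexpansive self-map of a bounded convex subset of a normed space, with diameter $D$. Then the iterates $x_{n+1}=\frac12(x_n+Tx_n)$ satisfy $\|x_n-Tx_n\|\le2D/\sqrt{\pi n}$.

Let $\mathcal D$ consist of the profiles

$$l^v_b=x^v_b+\phi^v_b\Big(s^v-\sum_jx^v_j\Big),\qquad0\le x^v_b\le f^v_b .$$

This set is compact and convex, consists of nonnegative profiles, and contains the range of $T$. By (4), its diameter is at most $2\sum_{v,b}f^v_b\le2B$. By Lemma 1, $T$ is nonexpansive when $\Lambda\le1$. The cited theorem and (4) give the stated bound.

By compactness, a subsequence of the iterates converges to a fixed point. The distance to that point is nonincreasing along the iteration, so the whole sequence converges.

*Part 2.* We use the following case of [14, Theorem 4.23]. Given a directed graph with in-degrees and out-degrees at most two, it is PPAD-hard to find values $z_q\in[0,1]$ at its vertices such that, with $S_q=\sum_{q'\to q}z_{q'}$,

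$$S_q>\tfrac58\ \Rightarrow\ z_q\le\tfrac18,\qquad\qquad S_q<\tfrac38\ \Rightarrow\ z_q\ge\tfrac78 .\tag{11}$$

Set

$$f=\frac{1+\epsilon}2\le\frac23,\qquad a=\frac f{1-f}\in(1,2],\qquad x^\circ=\frac1{1+a}\in\Big[\frac13,\frac12\Big).$$

Let $H$ be the least integer with $a^{2H}\ge32$. Then $a^{2H}\le128$. Since $a\ge e^{2\epsilon}$, we have $H\le\ln(32)/(4\epsilon)+1$, and hence $2H+1\le3/\epsilon$.

*The network.* A *cell* $i$ consists of a slice $i$ and a base station $i$. The slice has $f^i_i=s^i_i=s^i=f$ and no other requirement. For each vertex $q$, create cells $(q,0),\dots,(q,2H)$. Add one sink base station with no requirements. Priorities are carried by users without requirements, as follows.

- For $j<2H$, slice $(q,j)$ puts all its priority at base station $(q,j+1)$.
- Slice $(q,2H)$ puts priority $1/(4a)$ at base station $(q',0)$ for each arc $q\to q'$, and the rest at the sink.
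- One elastic slice has equal priorities at the base stations $(q,0)$. Its share is chosen so that it bids $(1-f)(\frac78-x^\circ)$ at each of them.

At most one slice has a requirement at each base station. Hence Assumption 1 holds, $f_{\max}=F_{\max}=f$ and $\Lambda=2f=1+\epsilon$. For fixed $\epsilon$, the network has polynomial size.

*Decoding.* Let $\mathbf l$ be a $\delta$-fixed point with $\delta=10^{-5}\epsilon$. Define

$$x_i=\frac{r^i(\mathbf l^{-i})}f=\Big(1-\frac{l^{-i}_i}{1-f}\Big)_+\in[0,1],\qquad z_q=x_{(q,2H)} .$$

At most three other slices have users at base station $i$. The bid of such a cell $i'$ is within $\delta$ of $\phi^{i'}_ifx_{i'}$, and that of the elastic slice is within $\delta$ of its prescribed value. The following relations therefore hold, each with error at most $3\delta/(1-f)\le9\delta$:

$$x_{(q,0)}\approx\hat x_q:=\Big(x^\circ+\tfrac14\big(\tfrac12-S_q\big)\Big)_+,\qquad x_{(q,j+1)}\approx I(x_{(q,j)}),$$

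where $I(x)=(1-ax)_+$. Since $I$ is $a$-Lipschitz,

$$|z_q-I^{2H}(\hat x_q)|\le9\delta(2H+1)a^{2H}\le3456\cdot10^{-5}<\tfrac18 .\tag{12}$$

Let $[\cdot]_0^1$ denote truncation to $[0,1]$. Direct calculation gives $I(I(x))=[x^\circ+a^2(x-x^\circ)]_0^1$. By induction,

$$I^{2H}(x)=\big[x^\circ+a^{2H}(x-x^\circ)\big]_0^1 .$$

If $S_q>5/8$, then $\hat x_q\le x^\circ-1/32$, so $I^{2H}(\hat x_q)=0$. If $S_q<3/8$, then $\hat x_q\ge x^\circ+1/32$, so $I^{2H}(\hat x_q)=1$. Together with (12), this shows that $(z_q)$ satisfies (11). $\blacksquare$
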